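# UNIFORM CONSISTENCY OF REGENERATIVE IMPORTANCE SAMPLING FOR RESPONSE SURFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling allows a steady-state mean to be estimated at every point of a compact parameter set from one collection of i.i.d. regenerative cycles. This paper determines when the resulting ratio estimator converges uniformly with probability one. Under continuity and first-moment assumptions, the limit superior of the uniform error is a constant that does not depend on the sampling distribution. For finite irreducible Markov chains the constant is zero. For the mean waiting time of a stable $M/G/1$ queue with finite-variance service, as a function of the arrival rate, it is zero if the service time has a moment of order $5/2$ and infinite otherwise. For the jump chain of an $M/M/1$ queue with drift $-\varepsilon$, perturbed separately in each state by at most $\kappa\varepsilon^{3/2}$, we identify the critical value of $\kappa$ as $\varepsilon\to0$. Above it, almost sure uniform convergence fails under every sampling distribution, although sampling from the unperturbed chain gives bounded pointwise variances.

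## 1. INTRODUCTION

A regenerative simulation of one system carries information about many others. Let $P_\theta$ be the law of a cycle under parameter $\theta\in\Theta$, and let $Y$ and $\tau$ be the reward and length of the cycle. If $L(\theta)$ is the likelihood ratio of $P_\theta$ with respect to a sampling distribution $Q$, the steady-state mean is

$$\alpha(\theta)=\frac{E_\theta Y}{E_\theta\tau}=\frac{E_Q\,YL(\theta)}{E_Q\,\tau L(\theta)}. \tag{1}$$

Thus $n$ independent cycles drawn from $Q$ give an estimate of the whole response surface. The estimate and its uniform error are

$$\alpha_n(\theta)=\frac{\sum_{k\le n}Y_kL_k(\theta)}{\sum_{k\le n}\tau_kL_k(\theta)},\qquad \Delta_n=\sup_{\theta\in\Theta}|\alpha_n(\theta)-\alpha(\theta)|, \tag{2}$$

where $0/0=0$.

Glynn and Iglehart (1987, Section 8) asked when $\Delta_n\to0$ a.s. Their Theorem 6 gives a sufficient condition in terms of the envelope $M=\max_\theta L(\theta)$. For regenerative cycles they bound $M$ one transition at a time. They show that the mean of this bound, and the variance of $L(\theta)$, can be infinite (their Propositions 6 and 7), and take this as evidence that uniform approximation may fail on long parameter intervals.

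Later treatments also give sufficient conditions of envelope or Glivenko–Cantelli type; see Rubinstein and Shapiro (1993), Geyer (1994), Doss and Park (2018), Feng et al. (2018), and Troffaes (2018). For plain sample means an integrable envelope is classically necessary. That does not settle the matter for (2), in which a large weight enters both numerator and denominator. We know of no earlier necessary condition for (2), and of no earlier sharp threshold for a queueing model.

This paper gives an exact criterion and evaluates it in three settings. Variance proves to be a poor guide in both directions: uniform convergence can hold when variances are infinite, and fail when they are bounded. When it fails, no other choice of $Q$ restores it.

Section 2 treats finite Markov chains. Section 3 gives a formula for $\limsup\Delta_n$. Section 4 shows that $d$ smooth parameters cost at most $d/2$ additional moments, and that the $GI/G/1$ queue needs all of them. Section 5 finds the heavy-traffic threshold and convergence rates for state-dependent service rates, and Section 6 bounds the critical constant. The longer proofs are in the Appendix.

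## 2. RESPONSE SURFACES FOR FINITE MARKOV CHAINS

Let $P(\theta)$ be an irreducible transition matrix on $m$ states, continuous in $\theta$ on a compact metric space $\Theta$. Fix a return state and put $Y=\sum_{k<\tau}h(X_k)$. If $Q$ charges every cycle that is possible under some $\theta$, then

$$E_Q\,\tau M=\sum_\omega\tau(\omega)\max_\theta P_\theta(\omega). \tag{3}$$

The sampling distribution has cancelled. Sums of maximized likelihoods like (3) are familiar from universal coding (Shtarkov (1987)). Peshkin and Mukherjee (2001) used the associated regret bounds to control likelihood ratios over classes of policies.

To bound (3), group the cycles of length $k$ by their transition counts. There are at most $(k+1)^{m^2}$ groups. Within a group, $P_\theta(\omega)$ is a single function of $\theta$, so the group contributes at most $k\max_\theta P_\theta\{\tau=k\}$.

By compactness, the chance of reaching the return state within $m$ steps is bounded away from zero, uniformly in $\theta$ and in the starting state. Hence $\max_\theta P_\theta\{\tau=k\}$ decays geometrically, and (3) is finite. Applying the uniform strong law to the numerator and denominator of (2) gives our first result.

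**Proposition 1.** For a continuous, compact family of finite irreducible chains, $\Delta_n\to0$ a.s. under every such $Q$.

For finite chains, then, a long parameter interval may slow uniform convergence but cannot destroy it.

## 3. RESPONSE SURFACES: THE GENERAL THEORY

Let the cycles take values in an arbitrary measurable space, with $\tau>0$. We make two assumptions.

1. $\Theta$ is a compact metric space, and $P_\theta$ has a density $f_\theta(\omega)$ with respect to a $\sigma$-finite measure $\nu$. The density is continuous in $\theta$ for each $\omega$.
2. $E_\theta Y$ and $E_\theta\tau$ are finite and continuous in $\theta$, and $E_\theta|Y|$ is bounded.

A *sampling distribution* is any probability $Q$ with respect to which all the $P_\theta$ are absolutely continuous. It need not be Markov. After enlarging $\nu$, we may suppose that $Q$ has a density $g$, which is positive a.e. where $\max_\theta f_\theta>0$. We take $L(\theta)=f_\theta/g$.

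Write $Z(\theta)=Y-\alpha(\theta)\tau$. A heavily weighted cycle pulls $\alpha_n(\theta)$ towards its own average $Y/\tau$. It can therefore cause an error larger than $w$ only if $|Z(\theta)|>w\tau$. This leads us to define

$$J(w)=\int\max_{\theta\in\Theta}\Big\{\big(|Z(\theta)|-w\tau\big)^+f_\theta\Big\}\,d\nu. \tag{4}$$

**Theorem 1.** Under assumptions 1 and 2, for every sampling distribution,

$$\limsup_{n\to\infty}\Delta_n=\inf\{w>0:J(w)<\infty\}\qquad\text{a.s.},$$

where $\inf\emptyset=\infty$. In particular, $\Delta_n\to0$ a.s. if and only if $J(w)<\infty$ for all $w>0$.

The choice of $Q$ can change the variance at a fixed $\theta$ by any amount, but it has no effect on this limit. All three possibilities (zero, finite and positive, infinite) occur in the next section.

Given assumption 1, a convenient sufficient condition for $\Delta_n\to0$ a.s. is

$$\int(|Y|+\tau)\max_\theta f_\theta\,d\nu<\infty. \tag{5}$$

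It implies assumption 2 by dominated convergence, and it makes $J$ finite. Condition (5) is the usual envelope condition with $Q$ cancelled.

## 4. RESPONSE SURFACES: THE PARAMETRIC THEORY

Let $\Theta\subset\mathbb R^d$ be compact, and suppose the family is defined on the open $r$-neighborhood $U$ of $\Theta$. Assume that $f_\theta(\omega)$ is positive and twice continuously differentiable in $\theta$, and that for some r.v. $N\ge1$,

$$\nabla^2\log f_\theta(\omega)+N(\omega)I\ \text{ is positive semidefinite for all }\theta\in U. \tag{6}$$

For a generalized semi-Markov process, the log-likelihood has one term for each clock setting and each routing decision. If these terms have uniformly bounded second derivatives, $N$ may be taken proportional to the number of transitions in the cycle.

For $\theta\in\Theta$ and $|v|<rN^{-1/2}$, Taylor's formula gives

$$\log f_{\theta+v}\ge\log f_\theta+v\cdot\nabla\log f_\theta-r^2/2 .$$

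The linear term averages to zero over this ball. Jensen's inequality therefore yields

$$\max_{\theta\in\Theta}f_\theta\le C\,N^{d/2}\int_Uf_\theta\,d\theta, \tag{7}$$

where $C$ depends only on $r$ and $d$. The factor $N^{d/2}$ is well known for samples of fixed size (Rissanen (1996)). Integrating (7) against $|Y|+\tau$ and using (5) proves the following.

**Theorem 2.** If (6) holds and $\int_UE_\theta\{(|Y|+\tau)N^{d/2}\}\,d\theta<\infty$, then $\Delta_n\to0$ a.s. under every sampling distribution.

These moments are taken under $P_\theta$ itself and contain no likelihood ratio.

We now show that the exponent $d/2$ cannot be reduced. Consider a $GI/G/1$ queue whose service time $S$ has a fixed distribution. The inter-arrival time $A$ has density $\exp(\theta\cdot t(x)-\psi(\theta))$ with respect to a $\sigma$-finite measure on $(0,\infty)$. We assume that:

- $\Theta\subset\mathbb R^d$ is compact with non-empty interior;
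- $\psi$ is finite, with positive definite Hessian, on an open set containing $\Theta$;
- $E_\theta A$ is bounded on $\Theta$ and exceeds $ES$ at each point of $\Theta$.

Put $W_k=\sum_{i\le k}(S_i-A_i)$ and $\tau=\min\{k\ge1:W_k\le0\}$. The cycle is $(S_i,A_i)_{i\le\tau}$ and $Y=\sum_{k<\tau}W_k$, so that $\alpha(\theta)$ is the mean steady-state waiting time.

**Theorem 3.** For this queue, suppose $ES^2<\infty$. Then under every sampling distribution, almost surely,

$$\limsup_{n\to\infty}\Delta_n=\begin{cases}0,&ES^{2+d/2}<\infty,\\ \infty,&ES^{2+d/2}=\infty.\end{cases}$$

For the $M/G/1$ queue, two service moments give strong consistency at each arrival rate. Uniform strong consistency on an interval of stable arrival rates, however short, holds exactly when $ES^{5/2}<\infty$. For gamma inter-arrival times with both parameters free, the condition is $ES^3<\infty$.

With a bounded reward, the limit in Theorem 1 can lie strictly between zero and infinity.

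**Proposition 2.** Consider the $M/G/1$ queue with arrival rate $\theta\in[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1<1/ES$. Let $Y=\tau-1$, so that $\alpha(\theta)=\theta ES$ is the probability of delay. If $ES^{3/2}=\infty$, then $\limsup\Delta_n=1-\theta_0ES$ a.s. under every sampling distribution.

## 5. RESPONSE SURFACES FOR STATE-DEPENDENT SERVICE RATES

The failures of Section 4 require heavy tails. We next give one in which the cycle lengths have exponential tails and the variances are bounded.

For $0<\delta<\varepsilon\le1/2$, let $X$ be the chain on $\{0,1,\ldots\}$ that moves from $0$ to $1$, and from $x\ge1$ according to

$$P(\theta,x,x+1)=\frac{1-\varepsilon+\theta_x}{2},\qquad P(\theta,x,x-1)=\frac{1+\varepsilon-\theta_x}{2}.$$

The parameter set is $\Theta=[-\delta,\delta]^{\mathbb N}$, with the product topology. At $\theta=0$ this is the jump chain of an $M/M/1$ queue with traffic intensity $\rho=(1-\varepsilon)/(1+\varepsilon)$. A general $\theta$ lets the service rate depend slightly on the queue length.

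We use return state $0$ and $Y=\sum_{k<\tau}X_k$. Stationarity of $X^2$ gives $2E\{(\varepsilon-\theta_X)X\}=1$ in steady state, so

$$\frac1{2(\varepsilon+\delta)}\le\alpha(\theta)\le\frac1{2(\varepsilon-\delta)}. \tag{8}$$

When $\delta/\varepsilon$ is small, the true surface is therefore nearly flat in relative terms. Each point of it is also easy to estimate by sampling from $P_0$.

**Proposition 3.** For each $s\ge1$ there is $c_s>0$ such that $\delta\le c_s\varepsilon$ implies $\sup_\theta E_0\{((Y+\tau)L(\theta))^s\}<\infty$.

With $s=2$, this gives a central limit theorem for every $\alpha_n(\theta)$, with variance bounded over $\Theta$. Uniform convergence nevertheless breaks down at the much smaller scale $\delta\asymp\varepsilon^{3/2}$.

Here is the reason for the exponent. A long cycle visits about $1/\varepsilon$ levels, each about $1/\varepsilon$ times. Fitting $\theta_x$ to the noise at level $x$ raises $\log L$ by about $\delta\varepsilon^{-1/2}$, and the levels can be fitted separately.

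To state the precise result, define

$$\kappa^*=\sqrt{2\pi}\,\lambda^*,\qquad \lambda^*=\inf_\varphi\frac{\int_0^\infty\varphi'(z)^2e^{-z}\,dz}{\int_0^\infty\varphi(z)^2z^{-1/2}e^{-z}\,dz}. \tag{9}$$

The infimum is over non-zero $C^1$ functions with compact support in $(0,\infty)$. By cutting off at both ends, it is unchanged if we admit all continuous, piecewise $C^1$ functions on $[0,\infty)$ with $\varphi(0)=0$ and polynomially bounded derivative.

**Proposition 4.** Fix $\kappa,r>0$ and let $\delta=\kappa\varepsilon^{3/2}$. The following hold for all sufficiently small $\varepsilon$.

(i) If $r\kappa<\kappa^*$, then $E_0M^r<\infty$.

(ii) If $r\kappa>\kappa^*$, there is $c>0$, depending on $\varepsilon$, such that for all large $t$,
$$P_0\{M\ge t,\ Y\ge c\tau\log t\}\ge ct^{-r}.$$

This leads to two thresholds, one for consistency and one for the exponent $1/2$.

**Theorem 4.** Fix $\kappa>0$ and $\eta>0$, and let $\delta=\kappa\varepsilon^{3/2}$. The following hold for all sufficiently small $\varepsilon$.

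(a) If $\kappa<\kappa^*$, then $\Delta_n\to0$ a.s. under every sampling distribution. Under $Q=P_0$, with probability tending to one,

$$n^{-\gamma-\eta}\le\Delta_n\le n^{-\gamma+\eta},\qquad\text{where }\gamma=\min\Big(\frac12,\ 1-\frac{\kappa}{\kappa^*}\Big).$$

(b) If $\kappa>\kappa^*$, then $\limsup\Delta_n=\infty$ a.s. under every sampling distribution. Under $Q=P_0$ there are constants $0<c<C$, depending on $\varepsilon$, such that a.s., for all large $n$,

$$c\log n\le\sup_\theta\alpha_n(\theta)\le C\log n .$$

In case (b), a simulator who maximizes the estimated surface to find the worst-case congestion gets an answer that diverges as the run lengthens. The true answer is bounded by (8), and the pointwise confidence intervals remain asymptotically valid.

## 6. COMPUTATION OF THE CRITICAL CONSTANT

Substituting $\varphi(z)=z+z^2/2$ in (9) gives $\kappa^*\le320\sqrt2/273<1.66$.

For a lower bound, suppose $y>0$ satisfies $y''-y'+\lambda z^{-1/2}y\le0$ on $(0,\infty)$. Writing $\varphi=yv$ and integrating by parts shows that

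$$\int(\varphi'^2-\lambda z^{-1/2}\varphi^2)e^{-z}dz\ge\int y^2v'^2e^{-z}dz\ge0,$$

so that $\lambda^*\ge\lambda$. The choice $y=e^{z/3}-1$ permits

$$\lambda=\frac{2\sqrt3}{9}\min_{x>0}\frac{\sqrt x}{1-e^{-x}}>0.6 .$$

Hence $1.50<\kappa^*<1.66$.

We close with the limits of these results. The negative statements concern the estimator (2) with a fixed sampling distribution. They do not cover truncated weights, samplers that change with $n$, or estimators that weight each reward by a partial likelihood ratio. Theorem 3 concerns almost sure convergence and makes no claim that convergence in probability fails. The case $\kappa=\kappa^*$ is open.

## APPENDIX

Positive constants $c$ and $C$ may change from line to line.

**Proof of Theorem 1.** Note that $\alpha_n-\alpha=\sum Z_kL_k/\sum\tau_kL_k$ whenever the denominator is positive. Also $J(w)=E_QG$, where

$$G=\max_\theta\,(|Z(\theta)|-w\tau)^+L(\theta).$$

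Suppose first that $J(w)<\infty$. The functions $h_\pm(\theta)=(\pm Z(\theta)-w\tau)L(\theta)$ are continuous, are bounded above by $G$, and have mean $-wE_\theta\tau<0$.

We argue as in Wald (1949). By monotone convergence, each $\theta$ has a neighborhood over which the suprema of $h_+$ and $h_-$ still have negative means. Cover $\Theta$ by finitely many such neighborhoods and apply the strong law. Almost surely, for large $n$, we have $|\sum Z_kL_k|<w\sum\tau_kL_k$ for all $\theta$. Thus $\Delta_n\le w$ eventually.

Suppose next that $J(w)=\infty$. Let $B=\sup_\theta E_\theta(|Z(\theta)|+w\tau)$ and take $K>B$. The events $A_n=\{G_n>Kn\}$ are independent, and $\sum Q(A_n)=\infty$. On $A_n$, let $\theta_n$ be the first point of a fixed dense sequence at which $(|Z_n|-w\tau_n)L_n>Kn$. Put

$$C_n=A_n\cap\Big\{\sum_{k<n}\big(|Z_k(\theta_n)|+w\tau_k\big)L_k(\theta_n)\le Kn\Big\}.$$

On $C_n$ we have $|\sum_{k\le n}Z_kL_k|>w\sum_{k\le n}\tau_kL_k$ at $\theta_n$, so $\Delta_n>w$.

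Since $A_n$ and $\theta_n$ depend only on cycle $n$, Markov's inequality gives $Q(C_n)\ge(1-B/K)Q(A_n)$. Also $Q(C_j\cap C_k)\le Q(A_j)Q(A_k)$ for $j\ne k$. The lemma of Kochen and Stone (1964) states that if $\sum Q(C_n)=\infty$, then

$$Q(C_n\text{ i.o.})\ge\limsup_n\frac{\big(\sum_{k\le n}Q(C_k)\big)^2}{\sum_{j,k\le n}Q(C_j\cap C_k)}.$$

The right side is at least $(1-B/K)^2$. Letting $K\to\infty$ shows that $\Delta_n>w$ infinitely often a.s. As $J$ is non-increasing, the theorem follows on taking $w$ rational. ∎

**Proof of Theorem 3.** We use two facts from Gut (2009, Chapters 1 and 3), both valid for $s\ge1$.

- If a random walk has finite negative drift and the positive part of its increment has a finite $s$th moment, then its first entrance time to $(-\infty,0)$ has a finite $s$th moment.
- A sum of i.i.d. terms with finite $s$th moment, stopped at a stopping time with finite $s$th moment, has a finite $s$th moment.

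*Domination.* Fix a point of $\Theta$ and a small ball $V$ around it. As $V$ shrinks, the infimum over $V$ of the inter-arrival densities increases to the density at the center. For small $V$, this infimum, restricted to a suitable bounded interval, therefore has first moment greater than $ES$. Placing the missing mass at $0$ gives a bounded r.v. $A'$ with $EA'>ES$ that is stochastically smaller than $A$ for every $\theta\in V$.

Under the natural coupling, $\tau\le\tau'$ and $Y\le\tau'\sum_{i\le\tau'}S_i$, where $\tau'$ is the cycle length with inter-arrival times $A'$. Suppose $ES^s<\infty$ with $s\ge2$. The two facts and Hölder's inequality show that $(Y+\tau)\tau^{s-2}$ is stochastically dominated, for all $\theta\in V$, by one integrable r.v. Finitely many such balls cover a neighborhood of $\Theta$.

*Sufficiency.* With $s=2$ we obtain uniform integrability of $Y$ and $\tau$. By Scheffé's lemma $P_\theta$ is continuous in total variation, so assumption 2 holds. The Hessian of $\log f_\theta$ is $-\tau\nabla^2\psi(\theta)$, so (6) holds with $N=C\tau$. If $ES^{2+d/2}<\infty$, take $s=2+d/2$ and apply Theorem 2.

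*Necessity.* Take a ball $V$ as above, with closure inside $\Theta$, and let $v$ bound the trace of $\nabla^2\psi$ on $V$. The set $\nabla\psi(V)$ is open. For large $k$ we can therefore choose at least $ck^{d/2}$ points $\theta_{kj}\in V$ whose images under $\nabla\psi$ are more than $2(10v/k)^{1/2}$ apart.

For constants $b_1>0$ and $b_2\in\mathbb N$, consider the three events

$$\Big|\frac1k\sum_{i\le k}t(A_i)-\nabla\psi(\theta_{kj})\Big|\le\Big(\frac{10v}k\Big)^{1/2}, \tag{A1}$$

$$\sum_{i\le k}A_i\le b_1k,\qquad\qquad\sum_{i=2}^{b_2k}(S_i-A_i)\le-2b_1(k+1).$$

Choose $b_1$, and then $b_2$, sufficiently large. For large $k$, each event then has $P_{\theta_{kj}}$-probability at least $0.9$. This follows, respectively, from Chebyshev's inequality, Markov's inequality, and the weak law for $S_i-A_i'$.

None of the events involves $S_1$. If all three occur and $S_1\in I_k=[2b_1k,2b_1(k+1))$, then $W_i\ge b_1k$ for $1\le i\le k$ and $W_{b_2k}<0$. Consequently

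$$k<\tau\le b_2k,\qquad Y\ge b_1k^2. \tag{A2}$$

Let $F_{kj}$ be the set of cycles satisfying $S_1\in I_k$, (A1) and (A2). These sets are pairwise disjoint, and $P_{\theta_{kj}}(F_{kj})\ge0.7\,P\{S\in I_k\}$. On $F_{kj}$, bound the maximum in (4) below by its value at $\theta_{kj}$. For every $w$, and for $k_0$ large, this gives

$$J(w)\ge c\sum_{k\ge k_0}k^{d/2}\big(b_1k^2-(\max\alpha+w)b_2k\big)P\{S\in I_k\}.$$

The sum diverges if $ES^{2+d/2}=\infty$, and Theorem 1 applies. ∎

**Proof of Proposition 2.** Here $E_\theta\tau=1/(1-\theta ES)$, so assumption 2 holds, and $Z(\theta)=(1-\theta ES)\tau-1$.

If $w>1-\theta_0ES$, then $(|Z|-w\tau)^+\le I(\tau<1/w)$, and (7) shows that $J(w)<\infty$.

If $w<1-\theta_0ES$, construct the sets $F_{kj}$ from an interval $V$ on which $1-\theta ES-w\ge c>0$. The construction uses only the first moment of $S$. On $F_{kj}$ we have $Z(\theta_{kj})-w\tau\ge ck-1$. Hence $J(w)\ge c\sum_{k\ge k_0}k^{3/2}P\{S\in I_k\}=\infty$. ∎

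In the remaining proofs, $p=(1-\varepsilon)/2$ and $q=(1+\varepsilon)/2$, so that $\rho=p/q$.

**Proof of Proposition 3.** Weight each $P_0$-transition by the $s$th power of its likelihood ratio. At $x\ge1$, the weighted kernel multiplies the function $\rho^{-x/2}$ by

$$\sqrt{pq}\,\Big[\Big(1+\frac{\theta_x}{1-\varepsilon}\Big)^s+\Big(1-\frac{\theta_x}{1+\varepsilon}\Big)^s\Big]=\sqrt{1-\varepsilon^2}\,\big(1+O(\varepsilon\delta+\delta^2)\big).$$

For $c_s$ small this is at most $1-\varepsilon^2/4$. Therefore

$$E_0\{L(\theta)^s;\tau=k\}\le\rho^{-1/2}(1-\varepsilon^2/4)^{k-1}. \tag{A3}$$

Since $Y\le\tau^2$, the result follows. With $s=1$, (A3) also verifies assumption 2 for this model. ∎

**Proof of Proposition 4.** Let $U_x$ be the number of steps from $x$ to $x+1$ in the cycle, so that $U_0=1$ and $\tau=2\sum U_x$. Each arrival at $x$ from below is followed by a geometric number of upward steps from $x$ before the next downward step from $x$. Under $P_0$, therefore, $(U_x)$ is a branching process with offspring law $qp^j$, $j\ge0$ (Harris (1952)). The offspring mean is $\rho$, and the variance $p/q^2$ tends to $2$.

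Let $T(i,j)$ be the transition matrix of $(U_x)$. There are $U_{x-1}$ downward steps from $x$, so

$$M=\prod_{x\ge1}m(U_{x-1},U_x),\qquad m(i,j)=\max_{|t|\le\delta}\Big(1+\frac t{1-\varepsilon}\Big)^j\Big(1-\frac t{1+\varepsilon}\Big)^i .$$

Put $R(i,j)=T(i,j)m(i,j)^r$ and $\lambda=r\kappa/\sqrt{2\pi}$, and define

$$\mathcal A\varphi(z)=\varphi''(z)-\varphi'(z)+\lambda z^{-1/2}\varphi(z).$$

*Step 1: one generation.* Fix $i\ge1$. Let $U'$ have law $T(i,\cdot)$, and write

$$z=2\varepsilon i,\qquad D=U'-\rho i,\qquad m=m(i,U').$$

Using $\log(1+x)\le x$ for the upper bound and $t=\pm\delta$ for the lower bound, we get

$$0\le\log m\le2\delta|D|,\qquad\log m=\frac{\delta|D|}{1-\varepsilon}+O\big(\delta^2(i+U')\big). \tag{A4}$$

For $|s|\le1/2$ we have $Ee^{sD}\le e^{Cs^2i}$. Since $e^{|x|}\le|x|+2\cosh x-1$, it follows that

$$Ee^{s|D|}\le\exp\big(C(s\sqrt i+s^2i)\big),\qquad0\le s\le1/2. \tag{A5}$$

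In particular, $D/\sqrt i$ has an exponential moment bounded uniformly in $i$ and $\varepsilon$.

Let $\varphi\in C^2[0,\infty)$ satisfy $\varphi(0)=0$ and $|\varphi'|+|\varphi''|\le Ce^z$. We claim that as $\varepsilon\to0$, uniformly over those $i\ge1$ for which $z$ lies in a fixed bounded set,

$$\sum_jR(i,j)\varphi(2\varepsilon j)=\varphi(z)+2\varepsilon z\,\big(\mathcal A\varphi(z)+o(1)\big). \tag{A6}$$

The left side is $E\,m^r\varphi(z+H)$, where $H=2\varepsilon(U'-i)$. We have

$$EH=-2\varepsilon z(1+o(1)),\qquad EH^2=4\varepsilon z(1+o(1)),\qquad|H|\le C\sqrt{\varepsilon z}\,(1+|D|/\sqrt i).$$

The second-order Taylor remainder is at most $H^2$ times the oscillation of $\varphi''$ between $z$ and $z+H$. By (A5), this oscillation tends to zero in $L^2$, uniformly, while $\|H^2\|_2=O(\varepsilon z)$. Thus

$$E\varphi(z+H)=\varphi(z)+2\varepsilon z\big(\varphi''(z)-\varphi'(z)+o(1)\big).$$

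Next, $E|D|=2\sqrt{i/\pi}+o(\varepsilon^{-1/2})$ uniformly. For $i\ge\varepsilon^{-1/2}$ this follows from the central limit theorem and uniform integrability. For smaller $i$, both terms are $O(\varepsilon^{-1/4})$. By (A4) and (A5),

$$E(m^r-1)=\frac{r\delta E|D|}{1-\varepsilon}+O(\delta^2i)=2\varepsilon\lambda\sqrt z+o(\varepsilon).$$

Finally, the Cauchy–Schwarz inequality gives

$$E\,(m^r-1)|\varphi(z+H)-\varphi(z)|\le C\delta\sqrt i\,\sqrt{\varepsilon z}=o(\varepsilon z).$$

Since $|\varphi(z)|\le Cz$ on bounded sets, the last three displays prove (A6).

*Step 2: proof of (i).* Here $\lambda<\lambda^*$. Choose $\lambda'\in(\lambda,\lambda^*)$, and let $y\in C^2[0,\infty)$ solve

$$y''-y'+\lambda'z^{-1/2}y=0,\qquad y(0)=0,\quad y'(0)=1.$$

Integrate by parts, and apply (9) to $y(\min(\cdot,x))$. For every $x>0$ this gives

$$y(x)y'(x)e^{-x}=\int_0^x(y'^2-\lambda'z^{-1/2}y^2)e^{-z}dz\ge(\lambda^*-\lambda')\int_0^xz^{-1/2}y^2e^{-z}dz>0 .$$

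Hence $y$ and $y'$ are positive, and $y(z)\ge ce^{z/2}$ for large $z$. It follows that $y(z)\ge cz$ for all $z$. Moreover $y''\le y'$, so $y'\le e^z$ and $|y''|\le Ce^z$.

For small $a>0$, the function $\varphi(z)=y(z)+az$ therefore satisfies

$$\mathcal A\varphi(z)=-a-\sqrt z\,\big((\lambda'-\lambda)y(z)/z-a\lambda\big)\le-a .$$

By (A6), on any bounded range of $z$ and for small $\varepsilon$,

$$\sum_jR(i,j)\varphi(2\varepsilon j)\le(1-c\varepsilon)\varphi(z). \tag{A7}$$

For large $z$ we use the function $e^{z/4}$ instead. An offspring variable $\xi$ has $\log Ee^{\varepsilon(\xi-1)}=-\varepsilon^2+O(\varepsilon^3)\le-\varepsilon^2/2$. By the Cauchy–Schwarz inequality, (A4) and (A5),

$$E\,m^re^{H/4}\le\exp\big(\varepsilon(C\sqrt z+C\varepsilon z-z/8)\big)\le e^{-\varepsilon}\qquad(z\ge z_1), \tag{A8}$$

for some fixed $z_1$ and all small $\varepsilon$.

Choose $K$ with $\varphi\le Ke^{z/4}$ on $[0,z_1]$, and set $\Phi(i)=\min(\varphi(z),Ke^{z/4})$. Since $\varphi$ grows at least like $e^{z/2}$, it attains the minimum only on a bounded set, where (A7) applies. Elsewhere $z>z_1$ and (A8) applies. Thus $R_+\Phi\le(1-c\varepsilon)\Phi$, where $R_+$ is the restriction of $R$ to the positive integers.

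Also $\inf_{i\ge1}\Phi(i)>0$, and $R(i,0)\le(q(1+\delta)^r)^i\le1$. Hence

$$E_0M^r=\sum_{k\ge0}\sum_{i\ge1}R_+^k(1,i)R(i,0)<\infty .$$

*Step 3: proof of (ii).* Here $\lambda>\lambda^*$. There is an interval $[z_0,z_1]\subset(0,\infty)$ on which the Dirichlet problem associated with (9) has least eigenvalue $\lambda'<\lambda$. Its eigenfunction $y$ solves $y''-y'+\lambda'z^{-1/2}y=0$. It is positive inside the interval and has simple zeros at the endpoints.

For small $a>0$, the function $\varphi=y+ay^2$ satisfies

$$\mathcal A\varphi\ge\big(\lambda-\lambda'(1+2ay)\big)z^{-1/2}y+2ay'^2>0\quad\text{on }[z_0,z_1].$$

Extend $\varphi$ to a $C^2$ function with compact support in $(0,\infty)$ that is non-positive outside this interval. Let $I=\{i:z_0<2\varepsilon i<z_1\}$. By (A6), for small $\varepsilon$,

$$\sum_{j\in I}R(i,j)\varphi(2\varepsilon j)>\varphi(2\varepsilon i)>0,\qquad i\in I .$$

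So the restriction of $R$ to $I$, a finite positive matrix, has Perron root greater than one. Fix $\varepsilon$ and $i\in I$, and choose $k$ so that the $(i,i)$ entry $\Lambda$ of the $k$th power of this matrix exceeds one.

Call a $k$-step path from $i$ to $i$ within $I$ a *block*. Write $T(b)$ for the probability of block $b$, and $m(b)\ge1$ for the product of $m$ along it. Then $T(b)m(b)^r/\Lambda$ is a probability on the finite set of blocks. The mean $\mu$ of $\log m(b)$ under this probability is positive, because $\sum T(b)\le1<\Lambda$.

Take $0<\zeta<\mu$ with $2r\zeta\le\log\Lambda$. Consider the strings of $j$ blocks whose product of weights lies in $[e^{(\mu-\zeta)j},e^{(\mu+\zeta)j}]$. For large $j$, the weak law gives these strings tilted probability at least $1/2$. Their $T$-probability is therefore at least

$$\tfrac12\Lambda^je^{-r(\mu+\zeta)j}\ge\tfrac12e^{-r(\mu-\zeta)j}.$$

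Precede such a string by the step $1\to i$ and follow it by the step $i\to0$. This costs a constant factor. The corresponding cycles have $M\ge e^{(\mu-\zeta)j}$, length at most $Cj$, and height at least $j$. Hence $Y\ge j^2/2\ge cj\tau$. Taking $j=\lceil\log t/(\mu-\zeta)\rceil$ proves (ii). ∎

**Proof of Theorem 4.** Sampling is from $P_0$ unless stated otherwise, and constants may depend on $\varepsilon$.

*Upper bounds.* Let $\kappa<\kappa^*$. Choose $r\in(1,2]$ with $r\kappa<\kappa^*$ and $1-1/r>\gamma-\eta$, and put $G=(Y+\tau)M$. Apply Proposition 4(i) with an exponent slightly larger than $r$. With Hölder's inequality and (A3), this gives $E_0G^r<\infty$. Thus (5) holds, and $\Delta_n\to0$ a.s. under every sampling distribution.

For the rate, let $B_n=\{G\le n^{1/r},\ \tau\le C\log n\}$, with $C$ so large that $nP_0(B_n^c)\to0$. All $n$ cycles then lie in $B_n$ with probability tending to one. By Hölder's inequality, $E_0\{G;B_n^c\}=O(n^{1/r-1})$.

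The variable $YL(\theta)I(B_n)$ lies in $[0,n^{1/r}]$ and has variance $O(n^{2/r-1})$. It depends only on the first $O(\log n)$ coordinates of $\theta$. It is Lipschitz in the supremum norm, with constant at most $C\tau G=O(n^{1/r}\log n)$.

A grid of mesh $1/n$ in those coordinates has $\exp(O(\log^2n))$ points. At each grid point, Bernstein's inequality shows that the sum over $n$ cycles deviates from its mean by more than $Kn^{1/r}\log^2n$ with probability at most $2\exp(-cK\log^2n)$, for $K\ge1$. Taking $K$ large gives

$$\sup_\theta\Big|\frac1n\sum_{k\le n}Y_kL_k(\theta)-E_\theta Y\Big|=O(n^{1/r-1}\log^2n)$$

with probability tending to one. The same argument applies with $\tau$ in place of $Y$. Since $E_\theta\tau\ge2$, the upper bound in (a) follows.

The upper bound in (b) holds because $\alpha_n(\theta)\le\max_{k\le n}\tau_k=O(\log n)$ a.s.

*Lower bounds.* If $\kappa\le\kappa^*/2$, the lower bound in (a) follows from the central limit theorem at $\theta=0$, whose variance is positive.

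Suppose then that $\kappa>\kappa^*/2$, and choose $\beta$ and $r$ with $1/2<\beta<1/r<\kappa/\kappa^*$. By Proposition 4(ii), except with probability at most $\exp(-cn^{1-r\beta})$, some cycle $k\le n$ satisfies

$$M_k\ge n^\beta,\qquad Y_k\ge c\tau_k\log n. \tag{A9}$$

For each $k$, let $\theta^{(k)}$ be a maximizer of $L_k$, chosen as a function of cycle $k$ alone. A sum of $n$ centered i.i.d. variables with bounded $s$th moment, $s\ge2$, has $s$th absolute moment $O(n^{s/2})$. Take $s>4$ with $s(\beta-1/2)>2$, and use Proposition 3.

Condition on cycle $k$, apply Markov's inequality, and sum over $k\le n$. The resulting probabilities are summable in $n$. Hence a.s., for large $n$ and all $k\le n$,

$$\Big|\sum_{i\le n,\,i\ne k}Z_i(\theta^{(k)})L_i(\theta^{(k)})\Big|\le n^\beta,\qquad\sum_{i\le n,\,i\ne k}\tau_iL_i(\theta^{(k)})\le Cn .$$

Now take $k$ as in (A9). Almost surely, for all large $n$,

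$$\alpha_n(\theta^{(k)})-\alpha(\theta^{(k)})\ge\frac{\tau_kM_k(c\log n-\max\alpha)-n^\beta}{\tau_kM_k+Cn}\ge c\,\min(1,n^{\beta-1})\log n .$$

If $\kappa<\kappa^*$, choose $\beta>\kappa/\kappa^*-\eta$ to obtain the lower bound in (a).

If $\kappa>\kappa^*$, choose $\beta=1$ to obtain the lower bound in (b). Then $\limsup\Delta_n=\infty$ a.s. under $P_0$, and by Theorem 1 the same holds under every sampling distribution. ∎
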